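# A short proof of a sufficient condition for proper redundancy in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder, Gerlach, and Kugelmann proved that objectives can be removed from a multiobjective optimization problem without changing its properly efficient solutions (in the sense of Geoffrion) under the following assumption: each removed objective is a function of the retained ones which is monotonically increasing on the product of their ranges and Lipschitz continuous on a neighbourhood of this product. We give a short, self-contained proof of this theorem in full generality. Geoffrion's condition is written as one inequality between the largest gain and the largest loss, and a single estimate shows that the removal changes each of them by at most a constant factor. We also show that this estimate, required for all pairs of feasible points, is equivalent to the assumption of the theorem.

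**Keywords:** multiobjective optimization, objective redundancy, proper efficiency, monotone Lipschitz functions

**Mathematics subject classifications (MSC 2020):**
90C29: Multi-objective and goal programming

## 1 Introduction

Some objectives of a multiobjective optimization problem may be derived from the others, for example as a total cost or a worst-case value. If deleting them leaves the solution set unchanged, they are called redundant. Whether this happens depends on the solution concept. Weak efficiency and efficiency involve only order relations between image points. Proper efficiency, introduced by Geoffrion [5], also involves the size of the trade-offs, so a purely order-theoretic argument does not suffice for it.

Redundant objectives of linear problems were studied in [4]. Nonlinear dependencies between objectives are treated in [8], and redundancy for weakly and properly efficient solutions in [6]. Transformations of the objectives that preserve proper efficiency are examined in [10] by means of nonsmooth mean value theorems. The results on equality of the solution sets given there concern bijective transformations that keep the number of objectives.

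Recently, Eichfelder, Gerlach, and Kugelmann [3] gave sufficient conditions for all three kinds of redundancy. The most involved of their results, and the subject of this note, is [3, Theorem 5.9]. It states that objectives are properly redundant if they are functions of the retained objectives which are monotonically increasing on the product of the ranges of the retained objectives and Lipschitz continuous on an open neighbourhood of this product. The only proof we know of is the one in [3]. It treats the two inclusions between the solution sets separately (Lemma 5.6 and Theorem 5.9 there), each with its own auxiliary point, estimate, case distinction, and selection of indices. It also relies on three results about efficient solutions (Lemmas 5.2 and 5.3 and Theorem 5.8 there).

We obtain both inclusions from one estimate, directly from the definitions. The two ingredients are known. Our form of Geoffrion's condition is Weidner's cone description [9, Proposition 6] written as an inequality, and it is close in spirit to the super efficiency of Borwein and Zhuang [1]. The estimate compares two vectors with their componentwise maximum. This device is used for one of the inclusions in [3] and is familiar from the work of Crandall and Tartar [2]. The simplification comes from observing that the largest gain and the largest loss are values of *the same function*, with its two arguments exchanged. It is therefore enough to estimate this function once, for arbitrary pairs of feasible points.

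Section 2 fixes the notation, and Section 3 contains the proof. In Section 4, which is not needed for the proof, we show that the estimate characterizes the assumption of the theorem. Section 5 concludes the note.

## 2 Notation and basic concepts

We largely adopt the notation of [3]. Let $[\ell] := \{1,\dots,\ell\}$. The relations $\le$ and $<$ between vectors are meant componentwise. Throughout, $X \subseteq \mathbb{R}^n$ is an arbitrary nonempty set, and $\mathrm{MOP}(g,X)$ denotes the problem of minimizing a function $g\colon \mathbb{R}^n \to \mathbb{R}^\ell$, $\ell \ge 1$, over $X$.

**Definition 2.1.** *For* $\mathrm{MOP}(g,X)$, *a point $\bar x \in X$ is*

*(i) weakly efficient if $g(x) < g(\bar x)$ holds for no $x \in X$.*

*(ii) efficient if $x \in X$ and $g(x) \le g(\bar x)$ imply $g(x) = g(\bar x)$.*

*(iii) properly efficient if it is efficient and there is an $M > 0$ with the following property: whenever $x \in X$ and $i \in [\ell]$ satisfy $g_i(x) < g_i(\bar x)$, some $j \in [\ell]\setminus\{i\}$ satisfies*

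$$g_j(x) > g_j(\bar x) \quad\text{and}\quad \frac{g_i(\bar x) - g_i(x)}{g_j(x) - g_j(\bar x)} \le M.$$

*We write $\mathcal{E}_{\mathrm w}(g,X)$, $\mathcal{E}(g,X)$, and $\mathcal{E}_{\mathrm p}(g,X)$ for the three solution sets.*

Let $f\colon \mathbb{R}^n \to \mathbb{R}^m$ and $\emptyset \ne K \subsetneq [m]$. The components of $f$ with index in $K$ form the function $f_K$, and the others form $f_{-K}$.

**Definition 2.2.** *The function $f_K$ is properly redundant for* $\mathrm{MOP}(f,X)$ *if $\mathcal{E}_{\mathrm p}(f_{-K},X) = \mathcal{E}_{\mathrm p}(f,X)$. Weak redundancy and redundancy are defined in the same way with $\mathcal{E}_{\mathrm w}$ and $\mathcal{E}$, respectively.*

A function $\varphi\colon \mathbb{R}^\ell \to \mathbb{R}$ is *monotonically increasing* on $Y \subseteq \mathbb{R}^\ell$ if $\varphi(u) \le \varphi(v)$ for all $u,v \in Y$ with $u \le v$. It is *strictly monotonically increasing* on $Y$ if the same holds with $<$ in both places. It is *Lipschitz continuous* on $Y$ if there is a constant $L$ with $|\varphi(u) - \varphi(v)| \le L\|u-v\|_\infty$ for all $u,v \in Y$. The set of interest will be the product

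$$Y_{-K} := \prod_{i \in [m]\setminus K} f_i(X).$$

Finally, for $g\colon \mathbb{R}^n \to \mathbb{R}^\ell$ and $x,z \in X$ we put

$$\delta_g(x,z) := \max\{0,\; g_1(x) - g_1(z),\; \dots,\; g_\ell(x) - g_\ell(z)\}.$$

When one moves from $\bar x$ to $x$, the largest gain in an objective is $\delta_g(\bar x,x)$ and the largest loss is $\delta_g(x,\bar x)$.

## 3 Sufficient conditions for redundancy

We begin by rewriting Definition 2.1 (iii); cf. [9, Proposition 6].

**Lemma 3.1.** *Let $g\colon \mathbb{R}^n \to \mathbb{R}^\ell$ and $\bar x \in X$. Then $\bar x \in \mathcal{E}_{\mathrm p}(g,X)$ if and only if there is an $M > 0$ such that*

$$\delta_g(\bar x,x) \le M\,\delta_g(x,\bar x) \quad\text{for all } x \in X. \tag{1}$$

*Proof.* The condition on $M$ in Definition 2.1 (iii) says that every positive gain $g_i(\bar x) - g_i(x)$ is at most $M$ times some loss $g_j(x) - g_j(\bar x)$. (Such a loss is automatically positive, so $j \ne i$.) This holds exactly when the largest gain is at most $M$ times the largest loss, which is (1). Efficiency follows from (1): if $g(x) \le g(\bar x)$, then the right-hand side is zero, and hence $g(\bar x) \le g(x)$. □

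The next statement contains [3, Theorem 5.9], where Lipschitz continuity is assumed on an open neighbourhood of $Y_{-K}$.

**Theorem 3.2.** *Let $X \subseteq \mathbb{R}^n$ be nonempty, $f\colon \mathbb{R}^n \to \mathbb{R}^m$, and $\emptyset \ne K \subsetneq [m]$. Suppose that for each $k \in K$ we have $f_k = \varphi_k \circ f_{-K}$ on $X$, where $\varphi_k\colon \mathbb{R}^{m-|K|} \to \mathbb{R}$ is monotonically increasing and Lipschitz continuous on $Y_{-K}$. Then $f_K$ is properly redundant for* $\mathrm{MOP}(f,X)$.

*Proof.* Write $g := f_{-K}$, and let $L \ge 1$ be a common Lipschitz constant of the $\varphi_k$ on $Y_{-K}$. For $x,z \in X$, the componentwise maximum $w$ of $g(x)$ and $g(z)$ lies in the product $Y_{-K}$. Since $g(x) \le w$, every $k \in K$ satisfies

$$f_k(x) - f_k(z) \le \varphi_k(w) - \varphi_k(g(z)) \le L\,\|w - g(z)\|_\infty = L\,\delta_g(x,z).$$

The other components of $f$ are those of $g$, so

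$$\delta_g \le \delta_f \le L\,\delta_g \quad\text{on } X \times X. \tag{2}$$

Hence, if (1) holds at $\bar x$ for one of the functions $f$ and $g$ with the constant $M$, it holds for the other with the constant $LM$. By Lemma 3.1, $\mathcal{E}_{\mathrm p}(g,X) = \mathcal{E}_{\mathrm p}(f,X)$. □

Written out, the last step is the first of the following chains if (1) holds for $g$, and the second if it holds for $f$:

$$\begin{aligned}
\delta_f(\bar x,x) &\le L\,\delta_g(\bar x,x) \le LM\,\delta_g(x,\bar x) \le LM\,\delta_f(x,\bar x),\\
\delta_g(\bar x,x) &\le \delta_f(\bar x,x) \le M\,\delta_f(x,\bar x) \le LM\,\delta_g(x,\bar x).
\end{aligned}$$

The conditions for the other two solution concepts, [3, Theorems 5.7 and 5.8], were not used above. For completeness we recall why they hold. The argument is essentially that of [3, Section 6.1].

**Remark 3.3.** Let $g := f_{-K}$, and suppose that $f_k = \varphi_k \circ g$ on $X$ for all $k \in K$.

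(i) If all $\varphi_k$ are strictly monotonically increasing on $g(X)$, then $g(x) < g(z) \Leftrightarrow f(x) < f(z)$ for $x,z \in X$. Weak efficiency depends only on this relation, so $f_K$ is weakly redundant.

(ii) If all $\varphi_k$ are monotonically increasing on $g(X)$, then $g(x) \le g(z) \Leftrightarrow f(x) \le f(z)$ for $x,z \in X$. Efficiency of $\bar x$ means that $g(x) \le g(\bar x)$ implies $g(\bar x) \le g(x)$, and thus depends only on this relation. So $f_K$ is redundant.

The proof of Theorem 3.2 uses monotonicity once and Lipschitz continuity once, both at a point $w$ that may lie outside $f_{-K}(X)$. The next example shows that monotonicity on $f_{-K}(X)$ would not suffice, and that Lipschitz continuity cannot be replaced by continuity.

**Example 3.4.** Let $X = [0,1]$, $f(x) := (x^2, -x, x)^\top$, $K = \{3\}$, and $g := f_{-K}$; compare [10, Example 4.1]. For $x \in X$ we have

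$$\delta_f(0,x) = \delta_f(x,0) = x, \qquad \delta_g(0,x) = x, \qquad \delta_g(x,0) = x^2.$$

By Lemma 3.1, $0 \in \mathcal{E}_{\mathrm p}(f,X) \setminus \mathcal{E}_{\mathrm p}(g,X)$, so $f_3$ is not properly redundant. Nevertheless, $f_3 = \varphi \circ g = \hat\varphi \circ g$ on $X$ for

$$\varphi(y) := -y_2 \quad\text{and}\quad \hat\varphi(y) := \sqrt{\max\{0,y_1\}}.$$

The function $\varphi$ is Lipschitz continuous on $\mathbb{R}^2$. It is monotonically increasing on $g(X)$, since distinct points of this set are incomparable. The function $\hat\varphi$ is continuous and monotonically increasing on $\mathbb{R}^2$.

## 4 Relation to order-redundancy

In [3, Definition 6.1], $f_K$ is called $\le$–order-redundant if $f_{-K}(x) \le f_{-K}(z) \Leftrightarrow f(x) \le f(z)$ for all $x,z \in X$. In our notation, this says that $\delta_f$ and $\delta_{f_{-K}}$ have the same zeros. Inequality (2) is therefore a quantitative form of $\le$–order-redundancy.

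In [3, Theorem 6.6], $\le$–order-redundancy is characterized by the existence of representing functions $\varphi_k$ that are monotonically increasing on $f_{-K}(X)$. The following counterpart for (2) shows that nothing is lost in passing from the assumption of Theorem 3.2 to this inequality. Its proof uses a one-sided version of the classical Lipschitz extension formula; see McShane [7].

**Theorem 4.1.** *Let $X \subseteq \mathbb{R}^n$ be nonempty, $f\colon \mathbb{R}^n \to \mathbb{R}^m$, $\emptyset \ne K \subsetneq [m]$, and $g := f_{-K}$. The following statements are equivalent:*

*(i) For each $k \in K$, we have $f_k = \varphi_k \circ g$ on $X$ for some $\varphi_k$ that is monotonically increasing and Lipschitz continuous on $Y_{-K}$.*

*(ii) There is an $L \ge 1$ with $\delta_f \le L\,\delta_g$ on $X \times X$.*

*(iii) For each $k \in K$, we have $f_k = \varphi_k \circ g$ on $X$ for some $\varphi_k$ that is monotonically increasing and Lipschitz continuous on $\mathbb{R}^{m-|K|}$.*

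*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by (2). Assume (ii), fix $k \in K$, and let $\ell := m - |K|$. For $y \in \mathbb{R}^\ell$ and $z \in X$ put

$$\psi_z(y) := f_k(z) + L \max\{0,\; y_1 - g_1(z),\; \dots,\; y_\ell - g_\ell(z)\}, \qquad \varphi_k(y) := \inf_{z \in X} \psi_z(y).$$

For $x \in X$, statement (ii) gives $\psi_z(g(x)) = f_k(z) + L\,\delta_g(x,z) \ge f_k(x)$, with equality for $z = x$. Thus $\varphi_k(g(x)) = f_k(x)$.

Every $\psi_z$ is monotonically increasing and Lipschitz continuous with constant $L$ on $\mathbb{R}^\ell$. In particular, for a fixed $x \in X$ we have $\psi_z(y) \ge f_k(x) - L\|y - g(x)\|_\infty$ for all $z$. Hence the infimum $\varphi_k$ is finite everywhere, and it inherits both properties. This proves (iii). □

The assumption of [3, Theorem 5.9] follows from (iii) and implies (i). It is thus equivalent to all three statements, and Theorem 3.2 applies to exactly the same problems as the original theorem.

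## 5 Conclusion and outlook

Proper efficiency for an objective function $g$ depends only on $\delta_g$, and only up to bounded factors. Adding objectives that are monotonically increasing Lipschitz functions on the product of the ranges of the given ones changes $\delta_g$ by at most such a factor. These two observations prove [3, Theorem 5.9], and the second one describes its assumption exactly.

Since (2) implies $\le$–order-redundancy, this note does not settle the question raised in [3] of finding easily verified sufficient conditions that do not imply order-redundancy. A possible starting point is that, to compare the two problems at a given point $\bar x$, the proof needs (2) only for the pairs $(\bar x,x)$ and $(x,\bar x)$, with a constant that may depend on $\bar x$.
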